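# A Symmetry-Preserving Dominant Subspace Iteration for Dimensionality Reduction in ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best symmetric low multilinear rank approximation of a set of real supersymmetric tensors of order at most $N$, with no definiteness or convexity assumption. We show that the gain obtained by rotating one basis vector in a single mode is matched by one of $N$ explicit rotations applied in all modes. Consequently, every optimal subspace is a dominant eigenspace of the matrix that it generates, with a positive spectral gap if the optimum is isolated. We also obtain a shift-free ascent iteration that converges to such a dominant subspace from every starting point. For complex Hermitian data, dominance can fail.

## 1 Introduction

The dimension of an Independent Component Analysis (ICA) problem can be reduced without prewhitening by projecting covariance matrices or cumulant tensors on a well-chosen subspace. De Lathauwer, Hoegaerts and Vandewalle [5] describe four variants of this idea. For a fourth-order cumulant $\mathcal K$, for instance, one maximizes

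$$g=\|\mathbf X^T\mathbf K_{(1)}(\mathbf X\otimes\mathbf X\otimes\mathbf X)\|^2$$

over the column-wise orthonormal $(I\times R)$ matrices $\mathbf X$. Their starting point is the function

$$h(\mathbf U)=\|\mathbf U^T\mathbf K_{(1)}(\mathbf X\otimes\mathbf X\otimes\mathbf X)\|^2,\tag{1}$$

in which all modes but one are frozen. They state, without proof, that an optimal $\mathbf X$ must maximize $h$. When each mode has its own factor matrix, the corresponding statement is immediate [4, 12]. It is the basis of the Higher-Order Orthogonal Iteration (HOOI). In the symmetric problem, however, changing a single mode is not a feasible move. This leads to the following question: *if $h$ can be increased by a certain amount, by how much can $g$ be increased, and how?*

We answer this question for real data and at every point $\mathbf X$, optimal or not. If a rotation of one basis vector over an angle $\alpha$ increases $h$, then one of the $N$ rotations over $(\alpha+j\pi)/N$ increases $g$ at least as much (Theorem 1). An arbitrary gain in $h$ can be recovered up to the factor $\min(R,I-R)$, which is the best factor valid for all orders (Theorem 2). The condition stated in [5] is the special case in which $g$ cannot be increased. The same method gives a lower bound on the spectral gap at an optimum (Theorem 3), an exact relaxation to a convex set (Theorem 4) and a convergent algorithm (Theorem 5).

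For $R=1$ and a single tensor, the bound of Theorem 2 follows from Banach's theorem on symmetric multilinear forms [3, 6]. Other known results use convexity. The symmetric power method is monotone under a convexity assumption and may fail to converge otherwise [9]. A shift restores monotonicity [10, 15], but it changes the matrix whose dominant subspace is sought. Li [11] derives dominance for nonlinear eigenvector problems from an ascent hypothesis, which he verifies for convex compositions of trace functions. These arguments do not cover indefinite cumulants and lagged covariance matrices.

Among the symmetric algorithms, the Jacobi method of [7] has stationary accumulation points, and the gradient method of [8] almost surely reaches a second-order critical point. Neither property implies dominance, as an example in Sect. 4 shows. For the unsymmetric HOOI, the results in [12, 16] on convergence of the iterates assume a spectral gap. Theorem 5 gives convergence of the whole sequence and dominance of the limit for all real symmetric data.

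Two ideas come from elsewhere. Theorems 3 and 4 are modelled on the "no unfilled shells" theorem [2] and on Lieb's variational principle [13] in Hartree–Fock theory. We replace their sign condition on the interaction by the observation that $g$ is subharmonic on certain discs. The quadrature in the proof of Theorem 1 is of the kind used for Bernstein's inequality and for polar derivatives of polynomials [14].

Section 2 contains the definitions and Sect. 3 the main results. Section 4 treats the variants of [5] and complex data. Section 5 concludes.

*Notation.* As in [5], we write $a$, $A$, $\mathbf A$ and $\mathcal A$ for a scalar, a vector, a matrix and a tensor, and we reserve $I,J,K,M,N,R$ for index bounds. $\mathbf A_{(1)}$ is the first matrix unfolding of $\mathcal A$, and $\times_n$ is the $n$-mode product. $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. $E_i$ is the $i$th unit vector. $\mathrm{Gr}(R,I)$ is the Grassmann manifold of orthogonal projectors of rank $R$ in $\mathbb R^I$. We assume $1\leqslant R<I$ and put $r=\min(R,I-R)$.

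## 2 Basic Definitions

A real tensor is *supersymmetric* if no permutation of its indices changes it. Let $\mathcal A_1,\ldots,\mathcal A_M$ be real supersymmetric tensors of dimension $I$ and orders $N_m\geqslant1$, and let $N=\max_m N_m$. Vectors and symmetric matrices are allowed, and positive weights can be absorbed in the tensors. For a symmetric matrix $\mathbf Z$ we define

$$g(\mathbf Z)=\sum_m\langle\mathcal A_m,\ \mathcal A_m\times_1\mathbf Z\cdots\times_{N_m}\mathbf Z\rangle .\tag{2}$$

For $\mathbf P=\mathbf X\mathbf X^T\in\mathrm{Gr}(R,I)$ this equals $\sum_m\|\mathcal A_m\times_1\mathbf X^T\cdots\times_{N_m}\mathbf X^T\|^2$. Maximizing $g$ over $\mathrm{Gr}(R,I)$ is therefore equivalent to approximating all $\mathcal A_m$ in least-squares sense with one common subspace in all modes [4]. We denote the maximum by $g_*$. The word *maximizer* refers to a global maximizer unless stated otherwise.

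The derivative of $g$ at $\mathbf Z$ in the direction $\mathbf S$ is $\operatorname{tr}(\mathbf H(\mathbf Z)\mathbf S)$, where

$$\mathbf H(\mathbf Z)=\sum_m N_m\,\mathbf A_{m(1)}(\mathbf Z\otimes\cdots\otimes\mathbf Z)\mathbf A_{m(1)}^T\tag{3}$$

and the $m$th term has $N_m-1$ Kronecker factors. For a projector $\mathbf P$, the eigenvalues $\lambda_1\geqslant\cdots\geqslant\lambda_I$ of $\mathbf H(\mathbf P)$ lie between $0$ and $\ell=\sum_mN_m\|\mathcal A_m\|^2$.

The projector $\mathbf P$ is stationary for $g$ if its range is an invariant subspace of $\mathbf H(\mathbf P)$. We call it *dominant* if this subspace belongs to $\lambda_1,\ldots,\lambda_R$. By Ky Fan's principle, $\mathbf P$ is dominant if and only if the *one-mode gain*

$$\delta(\mathbf P)=\frac1N\max_{\mathbf Q\in\mathrm{Gr}(R,I)}\operatorname{tr}\big(\mathbf H(\mathbf P)(\mathbf Q-\mathbf P)\big)\tag{4}$$

vanishes. If all orders equal $N$, then $\operatorname{tr}(\mathbf H(\mathbf P)\mathbf U\mathbf U^T)/N$ is the function $h(\mathbf U)$ of (1). In that case $\delta(\mathbf P)=\max h-h(\mathbf X)$ is the gain of one HOOI mode update.

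Finally, take unit vectors $U\in\operatorname{ran}\mathbf P$ and $V\in\ker\mathbf P$. The rotation of $U$ towards $V$ gives the projectors

$$\mathbf P(\theta)=\mathbf P-UU^T+(U\cos\theta+V\sin\theta)(U\cos\theta+V\sin\theta)^T.\tag{5}$$

They satisfy $\|\mathbf P(\theta)-\mathbf P\|_2=|\sin\theta|$.

## 3 Symmetric Dominant Subspace Iteration

The function $g$ is in general neither convex nor concave. It does have the following weaker property.

**Lemma 1.** *Let $U,V$ be orthonormal, $\mathbf S_1=UU^T-VV^T$ and $\mathbf S_2=UV^T+VU^T$. For a symmetric matrix $\mathbf Z_0$, the function $(s,t)\mapsto g(\mathbf Z_0+s\mathbf S_1+t\mathbf S_2)$ has a nonnegative Laplacian wherever its matrix argument is positive semidefinite.*

*Proof.* It suffices to consider one tensor $\mathcal A$ of order $n\geqslant2$. Let $\mathbf Z$ be positive semidefinite and put $\mathcal B=\mathcal A\times_3\mathbf Z^{1/2}\cdots\times_n\mathbf Z^{1/2}$. The matrices $\mathbf B$ obtained by fixing the last $n-2$ indices of $\mathcal B$ are symmetric. The second derivative of $g$ at $\mathbf Z$ in the direction $\mathbf S$ is $n(n-1)\sum_{\mathbf B}\operatorname{tr}(\mathbf{BSBS})$. With $a=U^T\mathbf BU$, $b=V^T\mathbf BV$ and $c=U^T\mathbf BV$, we have

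$$\operatorname{tr}(\mathbf B\mathbf S_1\mathbf B\mathbf S_1)+\operatorname{tr}(\mathbf B\mathbf S_2\mathbf B\mathbf S_2)=(a^2+b^2-2c^2)+(2ab+2c^2)=(a+b)^2\geqslant0 .\qquad\square$$

The next theorem shares a one-mode rotation among all modes.

**Theorem 1.** *Let $\mathbf P\in\mathrm{Gr}(R,I)$, let $\mathbf P(\theta)$ be as in (5), and let $\sin\alpha\neq0$. Put*

$$\theta_j=\frac{\alpha+j\pi}{N},\qquad\omega_j=\frac{\sin^2\alpha}{N^2\sin^2\theta_j},\qquad j=0,\ldots,N-1 .$$

*Then $\sum_j\omega_j=1$ and*

$$\sum_j\omega_j\,g(\mathbf P(\theta_j))\ \geqslant\ g(\mathbf P)+\frac1N\operatorname{tr}\big(\mathbf H(\mathbf P)(\mathbf P(\alpha)-\mathbf P)\big).\tag{6}$$

*Proof.* For $\zeta=s+\mathrm it$ with $|\zeta|\leqslant1$, define

$$\mathbf Z(\zeta)=\mathbf P+\tfrac12\big((s-1)\mathbf S_1+t\mathbf S_2\big),\qquad u(\zeta)=g(\mathbf Z(\zeta)).$$

We have $\mathbf Z(e^{2\mathrm i\theta})=\mathbf P(\theta)$. Each $\mathbf Z(\zeta)$ is thus a convex combination of projectors, and $u$ is subharmonic on the disc by Lemma 1.

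Since $u$ is a polynomial of degree at most $N$ in $(s,t)$, it agrees on the unit circle with $\operatorname{Re}f$ for some complex polynomial $f$ of degree at most $N$. The maximum principle gives $u\leqslant\operatorname{Re}f$ on the disc, with equality at $\zeta=1$. Put $w=e^{2\mathrm i\alpha}$. Differentiating both functions at $1$ along the chord towards $w$, we find

$$\operatorname{tr}\big(\mathbf H(\mathbf P)(\mathbf P(\alpha)-\mathbf P)\big)\leqslant\operatorname{Re}\big[f'(1)(w-1)\big].\tag{7}$$

The numbers $\zeta_j=e^{2\mathrm i\theta_j}$ are the $N$th roots of $w$, and

$$\omega_j=\frac{|1+\zeta_j+\cdots+\zeta_j^{N-1}|^2}{N^2}=\frac1{N^2}\sum_{|l|<N}(N-|l|)\,\zeta_j^{\,l}.$$

The sum $\sum_j\zeta_j^n$ equals $Nw^{n/N}$ if $N$ divides $n$, and is zero otherwise. For $0\leqslant k\leqslant N$, only $l=-k$ and $l=N-k$ can therefore contribute to

$$\sum_j\omega_j\zeta_j^k=\Big(1-\frac kN\Big)+\frac kN\,w .$$

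The case $k=0$ shows that the weights add up to one. By linearity,

$$\sum_j\omega_jf(\zeta_j)=f(1)+\frac1Nf'(1)(w-1).$$

Taking real parts and using (7) gives (6). $\square$

Equality holds in (6) for all $\alpha$ in the following example. Take $I=2$, $R=1$, $U=E_1$, $V=E_2$, and the tensor of the form $\operatorname{Re}(x_1+\mathrm ix_2)^N$. Then

$$g(\mathbf P(\theta))=\cos^2N\theta,\qquad\mathbf H(\mathbf P)=NE_1E_1^T,\tag{8}$$

and both sides of (6) equal $\cos^2\alpha$.

**Theorem 2.** *For every $\mathbf P\in\mathrm{Gr}(R,I)$,*

$$\delta(\mathbf P)\leqslant r\,\big(g_*-g(\mathbf P)\big).\tag{9}$$

*In particular, every maximizer is dominant. For every $r\geqslant1$ there are data with $N=2$ and a non-optimal $\mathbf P$ for which equality holds.*

*Proof.* Let $\mathbf Q$ attain the maximum in (4). By the CS decomposition, $\mathbf Q$ is obtained from $\mathbf P$ by rotations over the nonzero principal angles $\alpha_i$. These take place in at most $r$ mutually orthogonal planes, each spanned by vectors $U_i\in\operatorname{ran}\mathbf P$ and $V_i\in\ker\mathbf P$. Hence $\mathbf Q-\mathbf P=\sum_i(\mathbf P_i(\alpha_i)-\mathbf P)$, with each $\mathbf P_i(\cdot)$ of the form (5). By Theorem 1, each term contributes at most $g_*-g(\mathbf P)$ to (4). This proves (9).

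For equality, let $R=r$, $I=2r$ and $\mathbf P=\sum_{i\leqslant r}E_iE_i^T$. As data we take

- the matrices $E_iE_{r+j}^T+E_{r+j}E_i^T$, $1\leqslant i,j\leqslant r$;
- the matrix $(2\mathbf P-\mathbf I)/\sqrt2$;
- the vectors $\sqrt{2r-2}\,E_i$, $1\leqslant i\leqslant r$.

Partition $\mathbf Z$ in $(r\times r)$ blocks. The three groups contribute, respectively,

$$2\operatorname{tr}\mathbf Z_{11}\operatorname{tr}\mathbf Z_{22}+2\|\mathbf Z_{12}\|^2,\qquad\tfrac12\|\mathbf Z\|^2-2\|\mathbf Z_{12}\|^2,\qquad(2r-2)\operatorname{tr}\mathbf Z_{11}.$$

For a projector of rank $r$ with $\operatorname{tr}\mathbf Z_{22}=\nu$, their sum is $g(\mathbf P)+2\nu(1-\nu)$. Hence $g_*-g(\mathbf P)=1/2$. On the other hand, $\mathbf H(\mathbf P)=(2r-1)\mathbf P+2r(\mathbf I-\mathbf P)$, so that $\delta(\mathbf P)=r/2$. $\square$

We now show that a small spectral gap at a maximizer forces a whole circle of subspaces to be nearly optimal.

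**Theorem 3.** *Let $\mathbf P$ be a maximizer. Let $U\in\operatorname{ran}\mathbf P$ and $V\in\ker\mathbf P$ be unit eigenvectors of $\mathbf H(\mathbf P)$ for $\lambda_R$ and $\lambda_{R+1}$. Then*

$$0\leqslant g_*-g(\mathbf P(\theta))\leqslant N(\lambda_R-\lambda_{R+1})\sin^2\theta\quad\text{for all }\theta,\tag{10}$$

*and the constant $N$ cannot be lowered. In particular, $\lambda_R>\lambda_{R+1}$ at every isolated maximizer.*

*Proof.* Such eigenvectors exist by Theorem 2. Assume that $\sin N\theta\neq0$ and take $\alpha=N\theta$, so that $\theta_0=\theta$. Inequality (6) becomes

$$\sum_j\omega_j\big(g_*-g(\mathbf P(\theta_j))\big)\leqslant\frac{\lambda_R-\lambda_{R+1}}N\sin^2\alpha .$$

All terms on the left are nonnegative. Keeping the term $j=0$ gives (10), and the remaining angles follow by continuity. Example (8) with $\theta\to0$ shows that the constant is optimal. If $\lambda_R=\lambda_{R+1}$, then every $\mathbf P(\theta)$ is a maximizer. $\square$

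Lemma 1 also yields a tensor version of Ky Fan's principle: nothing is gained by keeping directions with fractional weights.

**Theorem 4.** *The maximum of $g$ over the convex set $\{\mathbf Z:\mathbf 0\preceq\mathbf Z\preceq\mathbf I,\ \operatorname{tr}\mathbf Z=R\}$ equals $g_*$.*

*Proof.* Among the maximizers in this compact set, take $\mathbf Z$ with the largest norm. Suppose that it is not a projector. Its trace is an integer, so it has two eigenvalues $z_1,z_2\in(0,1)$, with orthonormal eigenvectors $U,V$. Put $\mu=(z_1+z_2)/2$ and $\kappa=\min(\mu,1-\mu)$, and replace the block of $\mathbf Z$ on $\operatorname{span}(U,V)$ by

$$\mu(UU^T+VV^T)+s\mathbf S_1+t\mathbf S_2,\qquad s^2+t^2\leqslant\kappa^2 .$$

The new eigenvalues are $\mu\pm\sqrt{s^2+t^2}$, so all these matrices are feasible. They form a disc with $\mathbf Z$ in its interior. By Lemma 1 and the maximum principle, some boundary point is also a maximizer. It has a larger norm than $\mathbf Z$, which is a contradiction. $\square$

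Theorem 1 is constructive and leads to the algorithm in Table 1. Let $\mathbf X$ and $\mathbf X_\perp$ be orthonormal bases of the range and the kernel of $\mathbf P$, and write $\mathbf H=\mathbf H(\mathbf P)$. We measure the lack of dominance by

$$\varepsilon(\mathbf P)=\max\Big\{\|\mathbf X_\perp^T\mathbf H\mathbf X\|_2,\ \ \lambda_{\max}(\mathbf X_\perp^T\mathbf H\mathbf X_\perp)-\lambda_{\min}(\mathbf X^T\mathbf H\mathbf X)\Big\}.\tag{11}$$

This function is continuous and nonnegative, and it vanishes exactly at the dominant projectors.

**Table 1.** Symmetric dominant subspace iteration (Alg. 1).

> Given $\mathbf P_0\in\mathrm{Gr}(R,I)$. For $k=0,1,\ldots$, put $\mathbf P=\mathbf P_k$ and $\mathbf H=\mathbf H(\mathbf P)$, and stop if $\varepsilon(\mathbf P)=0$. Otherwise:
>
> 1. Take the singular vectors or eigenvectors that attain the maximum in (11). This gives unit vectors $U\in\operatorname{ran}\mathbf P$ and $V\in\ker\mathbf P$ such that the numbers $a=U^T\mathbf HU$, $b=V^T\mathbf HV$, $c=U^T\mathbf HV$ satisfy $c\geqslant0$ (change the sign of $V$ if needed) and $\max(c,\,b-a)=\varepsilon(\mathbf P)$.
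> 2. Compute $\rho>0$ and $\alpha\in[0,\pi/2]$ from $\rho\cos2\alpha=a-b$ and $\rho\sin2\alpha=2c$.
> 3. Among the $N$ angles $\theta_j=(\alpha+j\pi)/N$, select an angle $\theta$ that maximizes $g(\mathbf P(\theta))-\frac\rho2\sin^2\theta$. Put $\mathbf P_{k+1}=\mathbf P(\theta)$.

The angle $\alpha$ is the best one-mode rotation in the selected plane. Step 3 needs $N$ evaluations of $g$. There is no shift, step size or line search, and ties may be broken arbitrarily.

**Theorem 5.** *For all real supersymmetric data and every $\mathbf P_0$, Alg. 1 either stops at a dominant projector or converges to a dominant projector $\mathbf P_\infty$. Every step increases $g$, and after $K$ steps*

$$\min_{k<K}\varepsilon(\mathbf P_k)^2\leqslant\frac{2N\ell\,\big(g_*-g(\mathbf P_0)\big)}K .\tag{12}$$

*If the Riemannian Hessian of $g$ at $\mathbf P_\infty$ is nonsingular, the convergence is R-linear.*

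*Proof.* Consider one step and write $\varepsilon_k=\varepsilon(\mathbf P_k)>0$. Step 2 gives

$$\operatorname{tr}\big(\mathbf H(\mathbf P(\alpha)-\mathbf P)\big)=(b-a)\sin^2\alpha+c\sin2\alpha=\rho\sin^2\alpha .$$

Since $c=\rho\sin\alpha\cos\alpha$ and $b-a\leqslant\rho\sin^2\alpha$, we have $\rho\sin\alpha\geqslant\varepsilon_k$. In particular $\sin\alpha\neq0$. Moreover $\rho\leqslant\ell$, because $\rho$ is the difference of the eigenvalues of a $(2\times2)$ compression of $\mathbf H$.

The weights of Theorem 1 satisfy $\sum_j\omega_j\sin^2\theta_j=\sin^2\alpha/N$. The maximum in step 3 is at least the average with these weights, so (6) yields

$$g(\mathbf P_{k+1})-g(\mathbf P_k)\geqslant\frac\rho2\Big(\sin^2\theta+\frac{\sin^2\alpha}N\Big)\geqslant\max\Big\{\frac{\varepsilon_k^2}{2N\ell},\ \frac{\varepsilon_k}{\sqrt N}\|\mathbf P_{k+1}-\mathbf P_k\|_2\Big\}.\tag{13}$$

Summing the first bound proves (12). If the algorithm does not stop, it also shows that $\varepsilon_k\to0$.

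Convergence now follows by the argument of [1]. Let $g_\infty=\lim g(\mathbf P_k)$ and $e_k=g_\infty-g(\mathbf P_k)>0$. The norm of the Riemannian gradient of $g$ is $\sqrt2\|\mathbf X_\perp^T\mathbf H\mathbf X\|\leqslant\sqrt{2r}\,\varepsilon(\mathbf P)$.

Łojasiewicz's inequality states that, near any point of an analytic manifold, the gradient norm of an analytic function is at least a constant times a power $\tau<1$ of the deviation of the function from its value at that point. We cover the compact level set $\{g=g_\infty\}$ by finitely many such neighbourhoods. This gives $\beta>0$ and $\tau\in[\frac12,1)$ with $e_k^\tau\leqslant\beta\varepsilon_k$ for large $k$. By the second bound in (13) and the concavity of $e\mapsto e^{1-\tau}$,

$$\|\mathbf P_{k+1}-\mathbf P_k\|_2\leqslant\beta\sqrt N\,\frac{e_k-e_{k+1}}{e_k^\tau}\leqslant\frac{\beta\sqrt N}{1-\tau}\big(e_k^{1-\tau}-e_{k+1}^{1-\tau}\big).\tag{14}$$

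The right-hand side is summable. Hence $\mathbf P_k$ converges, and $\varepsilon(\mathbf P_\infty)=0$.

If the Hessian at $\mathbf P_\infty$ is nonsingular, we may take $\tau=\frac12$ near that point. Then (13) gives $e_{k+1}\leqslant\big(1-1/(2N\ell\beta^2)\big)e_k$, and (14) gives $\|\mathbf P_k-\mathbf P_\infty\|_2\leqslant2\beta\sqrt{Ne_k}$. $\square$

## 4 Consequences for the ICA Variants

The numbering is that of [5]. The data are real, except in the last paragraph.

*Variant 1.* Symmetric matrices $\mathbf A_1,\ldots,\mathbf A_J$ are stacked in a tensor $\mathcal A$, which is compressed by $\mathbf X$ in the first two modes and by $\mathbf Y$ in the third. Let $(\mathbf X,\mathbf Y)$ be optimal. The slices of $\mathcal A\times_3\mathbf Y^T$ are symmetric, so Theorem 2 shows that the first two modes cannot be improved individually. The third cannot be improved either, since $\mathbf Y$ is optimal for this $\mathbf X$. Thus no HOOI mode update improves the structured optimum, although HOOI ignores the symmetry.

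*Variant 2.* Without compression of the third mode, $g=\sum_j\|\mathbf X^T\mathbf A_j\mathbf X\|^2$ and $N=2$. Each step of Alg. 1 compares just the two angles $\alpha/2$ and $\alpha/2+\pi/2$.

The factor $r$ in (9) remains optimal for such sets of matrices. To see this, add a unit vector $D$ to the basis in the example of Theorem 2 and increase $R$ by one. Replace each data vector $A$ by $(AD^T+DA^T)/\sqrt2$, and include the matrix $tDD^T$. The new cost at $\mathbf Z\oplus1$ is $t^2+g(\mathbf Z)$, so the one-mode gain at $\mathbf P\oplus1$ is at least $r/2$. As $t\to\infty$, the range of a maximizer must contain $D$ in the limit. The distance to the optimal value therefore tends to $1/2$.

*Variant 3.* For a fourth-order cumulant, Theorem 2 proves the condition on (1) stated in [5]. Global optimality is essential here. Take $I=3$ and $R=2$, and let the only nonzero entries of $\mathcal K$, up to index permutations, be

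$$k_{1111}=k_{1122}=1,\qquad k_{1133}=-5,\qquad k_{2223}=2 .$$

For $\mathbf P=\operatorname{diag}(1,1,0)$ we find $g(\mathbf P)=7$ and $\mathbf H(\mathbf P)=4\operatorname{diag}(4,3,4)$. So $\mathbf P$ is stationary but not dominant. Write $c=\cos\theta$ and $s=\sin\theta$. Rotating $E_1$ and $E_2$ towards $E_3$ gives, respectively,

$$\begin{aligned}g&=(c^4-30c^2s^2)^2+6c^4+16s^2=7-60\,\theta^2+O(\theta^4),\\ g&=1+6(c^2-5s^2)^2+64c^6s^2=7-8\,\theta^2+O(\theta^4).\end{aligned}$$

The mixed second derivative vanishes because of the symmetry $E_1\mapsto-E_1$. Hence $\mathbf P$ is a nondegenerate local maximizer, at which gradient and Newton-type methods stop. Alg. 1 leaves it in one step, by a rotation over $3\pi/8$ or $5\pi/8$, and reaches $g\approx103$.

For a single tensor of any order $N\geqslant3$, the factor in (9) cannot be taken smaller than $2r/N$. Start again from the example of Theorem 2. For each $\mathcal A_m$, add $N-N_m$ new basis vectors. Let $K$ be their total number, and increase $R$ by $K$. Symmetrize the outer product of each $\mathcal A_m$ with its own new vectors, and add the results. With suitable scalings this gives a tensor $\mathcal B$ whose cost $g_{\mathcal B}$ satisfies $g_{\mathcal B}(\mathbf Z\oplus\mathbf I)=g(\mathbf Z)$.

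Now consider $\mathcal B+t\sum_DD^{\otimes N}$, where $D$ runs over the new vectors. For a projector $\mathbf Q$ put $\sigma^2=\sum_D\|D-\mathbf QD\|^2$. The coefficient of $t^2$ in the cost is

$$\sum_{D,D'}(D^T\mathbf QD')^N\leqslant\sum_DD^T\mathbf QD=K-\sigma^2 .$$

The coefficient of $t$ is $O(\sigma^{N-1})=O(\sigma^2)$, because no nonzero entry of $\mathcal B$ repeats a new index. As $t\to\infty$, the distance from $\mathbf P\oplus\mathbf I$ to the optimal value thus tends to $1/2$, while the one-mode gain is at least $r/N$.

*Variant 4.* For the sum of the costs of a covariance $\mathbf C$ and a cumulant $\mathcal K$, (3) reads

$$\mathbf H(\mathbf P)=2\,\mathbf{CPC}+4\,\mathbf K_{(1)}(\mathbf P\otimes\mathbf P\otimes\mathbf P)\mathbf K_{(1)}^T .$$

Theorems 1–5 apply with $N=4$. The factors 2 and 4 matter: to match Eq. (18) of [5], the fourth-order block of the matrix $\mathbf F^Y$ in its Eq. (19) has to be multiplied by $\sqrt2$.

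*Complex data.* Consider complex tensors with $p$ modes that are multiplied by $\mathbf X^H$ and $q$ modes that are multiplied by $\mathbf X^T$, and that are symmetric within each group. Hermitian matrices have type $(p,q)=(1,1)$, and the usual complex cumulant has type $(2,2)$. We extend $g$ to Hermitian $\mathbf Z$ as in (2), with $\bar{\mathbf Z}$ in the second group of modes, and again write $\mathbf H$ for its gradient.

Dominance may now fail. For the three Pauli matrices $\mathbf A_j$ we have $g(\mathbf Z)=2(\operatorname{tr}\mathbf Z)^2-\operatorname{tr}\mathbf Z^2$. Every $\mathbf P$ of rank one is optimal, and $\mathbf H(\mathbf P)=4\mathbf I-2\mathbf P$. The discarded eigenvalue is twice the retained one. By the following theorem, this is the worst case for Hermitian matrices.

**Theorem 6.** *Suppose that all tensors have a type $(p,q)$ with $p,q\leqslant n$. Let $\mathbf P$ be a maximizer over the complex Grassmann manifold, and let $U\in\operatorname{ran}\mathbf P$ and $V\in\ker\mathbf P$ be unit vectors. Then*

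$$V^H\mathbf H(\mathbf P)V\leqslant(n+1)\,U^H\mathbf H(\mathbf P)U .$$

*If $q=0$ for all tensors, the factor $n+1$ can be replaced by $1$.*

*Proof.* By multilinearity, $g(\mathbf P-UU^H+WW^H)$ is a constant plus $\sum_l|f_l(W)|^2$. Here $f_l$ is a multilinear form, symmetric in each of two groups, evaluated at $p_l\leqslant n$ copies of $W$ and $q_l\leqslant n$ copies of $\bar W$, with $p_l+q_l\geqslant1$. Let $a_l=f_l(U)$. Let $b_l$ and $c_l$ be the values obtained on replacing one $U$ by $V$ and one $\bar U$ by $\bar V$, respectively, with value zero if there is no such argument. Then

$$U^H\mathbf HU=\sum_l(p_l+q_l)|a_l|^2,\qquad V^H\mathbf HV=\sum_l\big(p_l|b_l|^2+q_l|c_l|^2\big).$$

Fix $\varphi$ and put $W=x_1U+x_2e^{\mathrm i\varphi}V$ with real $x_1,x_2$. The real and imaginary parts of the $f_l$ are real binary forms. They define a problem (2) with $I=2$ and $R=1$, of which $E_1E_1^T$ is a maximizer. By Theorem 2 this maximizer is dominant, which means that

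$$\sum_l\frac{|p_le^{\mathrm i\varphi}b_l+q_le^{-\mathrm i\varphi}c_l|^2}{p_l+q_l}\leqslant U^H\mathbf HU .$$

Averaging over $\varphi=0$ and $\varphi=\pi/2$ removes the cross terms. It remains to note that $p_l^2/(p_l+q_l)\geqslant p_l/(n+1)$ and $q_l^2/(p_l+q_l)\geqslant q_l/(n+1)$. If $q_l=0$, the first quotient equals $p_l$. $\square$

## 5 Conclusion

For real supersymmetric data, a one-mode gain can always be turned into a symmetric gain: without loss for the rotation of one vector, and up to the factor $r=\min(R,I-R)$ in general. Optimal subspaces are therefore dominant, with a spectral gap when they are isolated. The resulting iteration converges to a dominant subspace from every starting point, although that subspace need not be a global maximizer. For complex Hermitian matrices, dominance holds only up to the sharp factor 2.

We have not determined the best factor in (9) for a single tensor of fixed order $N\geqslant3$, which lies between $2r/N$ and $r$. Nor do we claim that the factor 3 of Theorem 6 is sharp for complex fourth-order cumulants.
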